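\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newenvironment{pf}[1][Proof]{\par\vspace{.1cm}\noindent{\sc #1.}\ }{\hfill$\Box$\par\vspace{.1cm}}

\newcommand{\T}{\mathbb T}
\newcommand{\G}{\mathbb G}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{End-effector formation accuracy with many passive-active manipulators: a sharp Diophantine law for almost every installation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how accurately a group of planar two-link manipulators can form a rigid shape when $m\ge4$ of them are passive-active (PA) and each of their elbows may make $K$ full turns. The manipulators are frictionless and start at rest, and the shape must fit inside their kinematic workspaces. One elbow turn rotates a PA manipulator about its base by a geometric phase. Under a Diophantine condition on these phases, met by almost all values and by all irrational algebraic ones, we prove that the least formation error is $K^{-m/(m-3)+o(1)}$ for almost every base placement and initial posture, and we refine this rate to a Khintchine-type series test. With bounded torques, the minimum time to reach accuracy $\eps$ is then $\eps^{-(m-3)/(2m)+o(1)}$. For equal phases, we show that the condition is necessary for the series test, and we find the upper and lower error exponents for every irrational phase. For shapes prescribed up to translation only, the same results hold with $3$ replaced by $2$.
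\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ormation} control lets several manipulators hold their end-effectors in a prescribed shape. Wu et al.\ \cite{wu} solve this task locally for fully-actuated manipulators. Peng, Jayawardhana and Xin \cite{peng} admit passive-active (PA) manipulators, which move in a horizontal plane and have a motor only at the elbow. A PA manipulator that starts at rest is holonomic \cite{oriolo,lai}, so its end-effector is confined to a curve. A planar shape has three degrees of freedom, and each curve removes one. The simulations in \cite{peng} contain at most three PA manipulators. For a related model with flexible joints, the same authors count equations and observe that with four or more underactuated agents the shape may be unreachable \cite[Remark~3.1]{peng2}.

The curve of a PA manipulator, however, need not close. After a full turn of the elbow the manipulator has its original form, rotated about its base by a fraction $\theta$ of a turn. Such geometric phases are a classical means of reorienting multibody systems \cite{reyhanoglu}, and this one is visible in \cite[Lemma~II.1]{peng}. If $\theta$ is irrational, the curve is dense in an annulus, so elbow turns can make up for a missing motor. In this paper, we ask how many turns a group with $m\ge4$ PA manipulators needs for a given accuracy. To our knowledge, this question has not been studied.

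Our results hold for almost every initial posture at rest and almost every placement of the bases for which the shape fits inside the annuli. Firstly, we find the rate at which the least error decays with the number $K$ of turns. A manipulator sent to a preassigned point cannot do better than $K^{-1+o(1)}$. A group that may choose the pose of the shape attains $K^{-a+o(1)}$ with $a=m/(m-3)$, and no better, if the phases have Diophantine type at most $a$. Four of the manipulators simulated in \cite{peng} therefore need about $\eps^{-1/4}$ turns for accuracy $\eps$, instead of $\eps^{-1}$. For a common irrational phase of type $w>a$, the best exponent valid for all large $K$ drops to $a/(w+1-a)$.

Secondly, we prove a series test which decides whether the error falls below a given nonincreasing function infinitely often. For a common phase $\theta$, the test is valid if and only if $\inf_{k\ge1}k^a\|k\theta\|>0$, where $\|\cdot\|$ is the distance to the nearest integer.

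The closest mathematical results concern the approach of a rotation orbit to a typical \emph{point}. Kurzweil \cite{kurzweil} shows that the corresponding series test holds exactly for the badly approximable numbers, which form a null set. Tseng \cite{tseng} meets conditions of the form $\inf k^s\|k\theta\|>0$ in a variant of that test. Criteria for general rotations and matrices are given in \cite{fuchs,kim}, and the exponents in \cite{bugeaud}. In \cite{bsv} the point is typical on a manifold. Our problem concerns the distance from a product of $m$ orbits to a \emph{whole} three-dimensional set of poses, to which these results do not apply. We use a second moment argument in the spirit of Mattila's intersection theorems for sets in random position \cite{mattila}. The mechanical input is a curvature property of PA curves, which we prove for all link parameters. It implies that a random displacement of a base decorrelates the demands that two poses make on the manipulator.

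Section~\ref{sec:pre} collects the model, the auxiliary facts and the problem. Section~\ref{sec:main} states and proves the results. Section~\ref{sec:ex} gives an example and an implementation, and Section~\ref{sec:con} concludes.

\section{Preliminaries and Problem Formulation}
\label{sec:pre}

We consider $N$ two-link manipulators. Those numbered $1,\dots,m$ are PA, and the others, if any, are fully-actuated. As in \cite{peng}, the model has no gravity, friction, joint limits or collisions.

\emph{Notation:} The plane is identified with $\mathbb C$, and $\iota=\sqrt{-1}$. We write $\T=\mathbb R/\mathbb Z$, and $|I|$ is the length of an arc $I\subset\T$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on the number of turns or on the accuracy.

\subsection{Manipulator Dynamics and Kinematics}

Manipulator $i$ has shoulder angle $q_{i,1}$ and elbow angle $q_{i,2}$, both real numbers. Its equation of motion is
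\begin{equation}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i=u_i, \label{dyn}
\end{equation}
with $u_{i,1}=0$ for $i\le m$. The symmetric mass matrix has entries
\begin{align*}
M_{i,11}&=\alpha_{i,1}+\alpha_{i,2}+2\alpha_{i,3}\cos q_{i,2},\\
M_{i,12}&=\alpha_{i,2}+\alpha_{i,3}\cos q_{i,2},\qquad M_{i,22}=\alpha_{i,2},
\end{align*}
where the $\alpha_{i,j}$ are positive and $\alpha_{i,1}\alpha_{i,2}>\alpha_{i,3}^2$, and
\[
C_i=\alpha_{i,3}\sin q_{i,2}
\begin{bmatrix}-\dot q_{i,2}&-\dot q_{i,1}-\dot q_{i,2}\\ \dot q_{i,1}&0\end{bmatrix}.
\]
With base $b_i\in\mathbb C$ and link lengths $L_{i,1},L_{i,2}>0$, the end-effector is at
\begin{equation}
x_i=b_i+\iota e^{\iota q_{i,1}}\big(L_{i,1}+L_{i,2}e^{\iota q_{i,2}}\big). \label{kin}
\end{equation}
Thus $x_i-b_i$ lies in the closure of the open annulus
\[
\mathcal A_i=\{y:\ |L_{i,1}-L_{i,2}|<|y|<L_{i,1}+L_{i,2}\}.
\]

\begin{assumption}\label{as:rest}
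For all $i$, $\dot q_i(0)=0$ and $q_i(0)\in[-\pi,\pi]^2$.
\end{assumption}

The first condition is imposed on the PA manipulators in \cite{peng}. The second only fixes the origin for counting turns.

\subsection{Properties of the PA Manipulator}

For $i\le m$, let $F_i$ be the primitive of $M_{i,12}/M_{i,11}$ in the elbow angle with $F_i(0)=0$, so that
\begin{equation}
F_i'(s)=\frac12+\frac{\alpha_{i,2}-\alpha_{i,1}}{2(\alpha_{i,1}+\alpha_{i,2}+2\alpha_{i,3}\cos s)}. \label{F}
\end{equation}
The \emph{geometric phase} of the manipulator is
\begin{equation}
\theta_i:=\frac{F_i(2\pi)}{2\pi}
=\frac12+\frac{\alpha_{i,2}-\alpha_{i,1}}{2\sqrt{(\alpha_{i,1}+\alpha_{i,2})^2-4\alpha_{i,3}^2}}. \label{theta}
\end{equation}
We also put
\begin{align*}
\eta_i&:=\big(q_{i,1}(0)+F_i(q_{i,2}(0))\big)/2\pi\in\T,\\
\zeta_i(s)&:=\iota e^{-\iota F_i(s)}\big(L_{i,1}+L_{i,2}e^{\iota s}\big).
\end{align*}
The next lemma restates the known integrability \cite{oriolo,lai,peng}.

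\begin{lemma}\label{lem:int}
Under Assumption~\ref{as:rest}, let $i\le m$. Whenever $q_{i,2}=s+2\pi k$ with $k\in\mathbb Z$,
\begin{equation}
x_i=b_i+e^{2\pi\iota(\eta_i-k\theta_i)}\zeta_i(s). \label{curve}
\end{equation}
With the positive periodic function $\mu_i=\det M_i/M_{i,11}$, the elbow obeys
\begin{equation}
\mu_i(q_{i,2})\ddot q_{i,2}+\tfrac12\mu_i'(q_{i,2})\dot q_{i,2}^2=u_{i,2}. \label{red}
\end{equation}
\end{lemma}

\begin{pf}
The first row of \eqref{dyn} says that $M_{i,11}\dot q_{i,1}+M_{i,12}\dot q_{i,2}$ is constant, hence zero. So $q_{i,1}+F_i(q_{i,2})$ is constant. Together with \eqref{kin} and $F_i(s+2\pi)=F_i(s)+2\pi\theta_i$, this gives \eqref{curve}. Substituting $\dot q_{i,1}=-F_i'\dot q_{i,2}$ into the second row gives \eqref{red}.
\end{pf}

By \eqref{red}, the elbow can be brought to rest at any angle. The positions available within $K$ turns, that is, with $|q_{i,2}|\le(2K+1)\pi$, form the set
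\begin{equation}
\mathcal W_i(K):=b_i+\bigcup_{|k|\le K}e^{2\pi\iota(\eta_i-k\theta_i)}\zeta_i([-\pi,\pi]). \label{W}
\end{equation}
For $i>m$ we set $\mathcal W_i(K):=b_i+\overline{\mathcal A_i}$.

For $i\le m$ and $y\in\mathcal A_i$, there is a unique $s\in(0,\pi)$ with $|\zeta_i(s)|=|y|$. We define the analytic map $\Phi_i:\mathcal A_i\to\T$ by
\[
y=e^{2\pi\iota\Phi_i(y)}\zeta_i(s).
\]
Let $C_0=2\pi\max_i(L_{i,1}+L_{i,2})$. By \eqref{W}, for $|k|\le K$,
\begin{multline}
\|\eta_i-\Phi_i(y)-k\theta_i\|\le\eps\\
\Longrightarrow\quad \dist(b_i+y,\mathcal W_i(K))\le C_0\eps. \label{hit}
\end{multline}
Derivatives of $\Phi_i$ refer to a local real lift. The following is the curvature property mentioned in the introduction.

\begin{lemma}\label{lem:hess}
The Hessian of $\Phi_i$ is invertible on $\mathcal A_i$ outside finitely many circles centered at the origin.
\end{lemma}

\begin{pf}
We drop the index $i$. In polar coordinates $(r,\varphi)$ we have $2\pi\Phi=\varphi+P(r)$, where
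\begin{gather*}
P=F(s)-\beta(s)-\pi/2,\qquad \beta(s)=\arg(L_1+L_2e^{\iota s}),\\
r^2=L_1^2+L_2^2+2L_1L_2\cos s.
\end{gather*}
In the orthonormal polar frame, the Hessian of $2\pi\Phi$ has diagonal entries $P''$ and $P'/r$ and off-diagonal entries $-r^{-2}$. Its determinant is
\[
\frac{P'P''}{r}-\frac1{r^4}=\frac1{2r}\frac{d\Lambda}{dr},\qquad \Lambda:=\frac1{r^2}+P'(r)^2.
\]
Put $t=\cos s$. Since $ds/dr=-r/(L_1L_2\sin s)$,
\[
\Lambda=\frac1{r^2}+\frac{r^2\,(F'(s)-\beta'(s))^2}{L_1^2L_2^2(1-t^2)},\qquad
\beta'(s)=\frac12+\frac{L_2^2-L_1^2}{2r^2}.
\]
By \eqref{F}, $\Lambda$ is a rational function of $t$. This function is positive on $(-1,1)$ and tends to zero as $t\to\infty$. It is therefore nonconstant, and its derivative has finitely many zeros.
\end{pf}

\subsection{Distribution of the Multiples of a Phase}

For $v>0$, let
\[
\mathcal D(v):=\Big\{\theta\in\mathbb R:\ \inf_{k\ge1}k^v\|k\theta\|>0\Big\}.
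\]
The \emph{type} of $\theta$ is $w(\theta):=\inf\{v:\theta\in\mathcal D(v)\}\in[1,\infty]$. For each $v>1$, the set $\mathcal D(v)$ has full measure by the Borel--Cantelli lemma, and it contains every irrational algebraic number by Roth's theorem \cite{roth}. We need two standard estimates.

\begin{lemma}\label{lem:count}
Let $\theta\in\mathcal D(v)$ and let $K$ be a positive integer.
\begin{enumerate}
\item If $k$ is uniform on $K$ consecutive integers, then $|\PP(k\theta\in I)-|I||\le CK^{-1/(2v)}$ for every arc $I$.
\item For every $t>0$,
\[
\#\{1\le n\le K:\|n\theta\|\le t\}\le CK\big(t+(t/K)^{\frac1{v+1}}\big).
\]
\end{enumerate}
\end{lemma}

\begin{pf}
The discrepancy of the first $K$ multiples of a number of finite type $w$ is $O(K^{-1/w+\delta})$ for every $\delta>0$ \cite[Ch.~2, Theorem~3.2]{kn}. This gives 1), because translates of arcs are arcs.

For 2), consider the points of the unimodular lattice $\{(n,n\theta-p):n,p\in\mathbb Z\}$ in $[-K,K]\times[-t,t]$. If they span the plane, their convex hull has area $A\in[2,4Kt]$. By Pick's formula there are then at most $2A+2\le12Kt$ of them. Otherwise, unless the count in 2) is zero, they are all multiples of one lattice point $(k,k\theta-p)$ with $k\ge1$. The count is then at most
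\[
\min\{K/k,\ Ctk^v\}\le (K/k)^{\frac v{v+1}}(Ctk^v)^{\frac1{v+1}},
\]
which is at most $CK(t/K)^{1/(v+1)}$.
\end{pf}

\subsection{The Formation Accuracy Problem}

The desired shape is given by points $p_1,\dots,p_N\in\mathbb C$ and a group $\G$ of \emph{poses}, of dimension $d$. For distance-based formations, as in \cite{peng}, $\G=\mathbf{SE}(2)$ and $d=3$. For displacement-based formations, $\G$ is the group of translations and $d=2$. The error of a configuration $x$ is $\min_{g\in\G}\max_i|x_i-gp_i|$. The least error that any control can attain within $K$ turns is therefore
\begin{equation}
E(K):=\min_{g\in\G}\ \max_{1\le i\le N}\dist\big(gp_i,\mathcal W_i(K)\big). \label{E}
\end{equation}
It is nonincreasing in $K$ and continuous in $(b,\eta)$.

A base placement $b\in\mathbb C^N$ is \emph{admissible} if some $g\in\G$ satisfies $gp_i-b_i\in\mathcal A_i$ for all $i$. This means that the shape could be formed at a nonsingular configuration if every joint had a motor. The admissible placements form an open set. An \emph{installation} is a pair $(b,q(0))$ with $b$ admissible, and ``almost every'' refers to Lebesgue measure on these pairs. For fixed $q_{i,2}(0)$, the number $\eta_i$ is a translate of $q_{i,1}(0)/2\pi$. We may thus equally use Lebesgue measure on the pairs $(b,\eta)$.

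\begin{problem}\label{prob}
{\bf (Formation Accuracy under a Budget of Elbow Turns)} For given manipulators and a given shape, find the decay of $E(K)$ as $K\to\infty$ for almost every installation.
\end{problem}

\section{Sharp Laws for the Formation Error}
\label{sec:main}

We treat the case in which the PA constraints outnumber the degrees of freedom of the pose.

\begin{assumption}\label{as:shape}
We have $m>d$, and $p_1,\dots,p_m$ are distinct.
\end{assumption}

Neither the shape nor the link lengths need be generic. Throughout, we write
\[
a:=\frac m{m-d}>1.
\]

\begin{theorem}\label{th:exp}
Let Assumptions~\ref{as:rest} and \ref{as:shape} hold. Put $w=\max\{a,w(\theta_1),\dots,w(\theta_m)\}$ and $a_*=a/(w+1-a)$, with $a_*=0$ if $w=\infty$. For almost every installation, $E(K)>0$ for all $K$, and
\begin{equation}
a_*\le\liminf_{K\to\infty}\frac{-\log E(K)}{\log K}\le\limsup_{K\to\infty}\frac{-\log E(K)}{\log K}\le a. \label{exp}
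\end{equation}
In particular, $E(K)=K^{-a+o(1)}$ if all phases have type at most $a$. If $\theta_1=\dots=\theta_m$ is irrational, the first and last inequalities in \eqref{exp} are equalities for almost every installation.
\end{theorem}

\begin{theorem}\label{th:series}
Let Assumptions~\ref{as:rest} and \ref{as:shape} hold. For a nonincreasing $\psi:\mathbb N\to(0,\infty)$, let $\Omega_\psi$ be the set of installations with $E(K)\le\psi(K)$ for infinitely many $K$, and let
\[
\Sigma_\psi:=\sum_{K\ge1}K^{m-1}\psi(K)^{m-d}.
\]
\begin{enumerate}
\item If $\Sigma_\psi<\infty$, then $\Omega_\psi$ is null.
\item If $\Sigma_\psi=\infty$ and $\theta_1,\dots,\theta_m\in\mathcal D(a)$, then $\Omega_\psi$ has full measure.
\item If $\theta_1=\dots=\theta_m\notin\mathcal D(a)$, there is a $\psi$ with $\Sigma_\psi=\infty$ for which $\Omega_\psi$ is null.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:time}
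Let Assumptions~\ref{as:rest} and \ref{as:shape} hold, let all phases have type at most $a$, and fix $\bar u>0$. Let $T(\eps)$ be the infimum of the times in which torques $|u_{i,j}|\le\bar u$ can bring the group to rest with error at most $\eps$. For almost every installation,
\[
T(\eps)=\eps^{-\frac{m-d}{2m}+o(1)}\qquad(\eps\to0).
\]
\end{corollary}

Positivity of all $E(K)$ means that the set $\mathcal S_W$ of desired and reachable shapes, near which the analysis of \cite{peng} takes place, is empty. The theorems describe what remains achievable in this situation. Their proofs rest on two moment estimates.

\subsection{First Moment Estimate}

\begin{lemma}\label{lem:first}
Let $B\subset\mathbb C^N$ be a ball and $0<\eps\le1$. Suppose that for each $i\le m$ the set $\{k\theta_i:|k|\le K\}\subset\T$ is covered by $n_i$ arcs of length $2\eps$. Then, uniformly in $\eta$,
\[
\operatorname{Leb}\{b\in B:E(K)\le\eps\}\le C\eps^{m-d}\,n_1\cdots n_m.
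\]
\end{lemma}

\begin{pf}
The poses that give error at most $1$ for some $b\in B$ lie in a fixed compact subset of $\G$. There is a list of at most $C\eps^{-d}$ poses such that each $g$ in this subset has a listed $\hat g$ with $\max_i|gp_i-\hat gp_i|\le\eps$. If $E(K)\le\eps$, then for some listed $\hat g$ and all $i\le m$, the point $\hat gp_i-b_i$ is within $2\eps$ of $\mathcal W_i(K)-b_i$.

The set $\mathcal W_i(K)-b_i$ does not depend on $b$. By \eqref{W}, it lies within $C\eps$ of the union of $n_i$ rotated copies of $\zeta_i([-\pi,\pi])$, an arc of finite length. Its $2\eps$-neighborhood thus has area at most $Cn_i\eps$. For each $\hat g$, this confines $b_i$ to a set of that area. Multiplying over $i\le m$ and summing over the list proves the lemma.
\end{pf}

\subsection{Second Moment Estimate}

We first localize. Fix an admissible $b^0$ and a pose $g_0$ with $y_i:=g_0p_i-b_i^0\in\mathcal A_i$ for all $i$. By Lemma~\ref{lem:hess}, after a small translation of $g_0$ the Hessian $H_i$ of $\Phi_i$ at $y_i$ is invertible for all $i\le m$. Let $\sigma_i>0$ be its least singular value. Choose $\rho>0$ so small that each disc $|y-y_i|\le3\rho$ lies in $\mathcal A_i$, and that for $i\le m$ the Hessian of $\Phi_i$ on this disc is within $\sigma_i/2$ of $H_i$ in operator norm. On the disc we take $\Phi_i$ to be real-valued. Let
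\[
U:=\{g\in\G:\ |gp_i-g_0p_i|\le\rho\text{ for all }i\},
\]
and let $dg$ be Haar measure, normalized to give $U$ mass one.

Let all $b_i$ and $\eta_i$ be independent random variables. Each $\eta_i$ is uniform on $\T$. Each $b_i$ has a smooth density $\chi_i$, positive for $|b_i-b_i^0|<\rho$ and zero elsewhere. Countably many such neighborhoods cover the admissible placements. Hence a statement that holds almost surely for each $b^0$ holds for almost every installation. Constants may now depend on the localization.

\begin{lemma}\label{lem:dens}
Let $i\le m$ and $g,\tilde g\in U$, and suppose that $r_i:=|gp_i-\tilde gp_i|>0$. Then
\[
Y_i:=\Phi_i(gp_i-b_i)-\Phi_i(\tilde gp_i-b_i)
\]
has a $C^1$ density $\phi$ supported in $[-Cr_i,Cr_i]$, with $\phi\le C/r_i$ and $\int|\phi'|\le C/r_i$. The constant is independent of $g,\tilde g$.
\end{lemma}

\begin{pf}
Write $gp_i=\tilde gp_i+r_i\mathbf e$ with $|\mathbf e|=1$. Then $Y_i=r_i\Psi(b_i)$, where
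\[
\Psi(z)=\int_0^1\nabla\Phi_i(\tilde gp_i+tr_i\mathbf e-z)\cdot\mathbf e\,dt,\qquad |z-b_i^0|\le2\rho.
\]
The functions $\Psi$ are bounded in $C^2$, uniformly in $g,\tilde g$. Take orthonormal coordinates $(z_1,z_2)$ with first axis along $-H_i\mathbf e$. The choice of $\rho$ gives $\partial_1\Psi\ge\sigma_i/2$. On each chord parallel to this axis we can therefore solve $\Psi(z_1,z_2)=t$ for $z_1=z_1(t,z_2)$. The density of $\Psi(b_i)$ is
\[
\phi_0(t)=\int\frac{\chi_i}{\partial_1\Psi}\big(z_1(t,z_2),z_2\big)\,dz_2,
\]
where the integrand is zero if there is no solution. Since $\chi_i$ vanishes near the circle of radius $2\rho$, the function $\phi_0$ is $C^1$. Its support, its values and its derivative are uniformly bounded. Finally, $\phi(t)=\phi_0(t/r_i)/r_i$.
\end{pf}

Given bounded probability densities $f_1,\dots,f_m$ on $\T$, define
\begin{equation}
Z:=\int_U\prod_{i=1}^mf_i\big(\eta_i-\Phi_i(gp_i-b_i)\big)\,dg. \label{Z}
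\end{equation}
Averaging over $\eta$ gives $\EE Z=1$, so $\PP(Z=0)\le\Var Z$. Suppose that each $f_i$ vanishes at distance more than $\eps$ from $\{k\theta_i:|k|\le K\}$. The fully-actuated manipulators can reach $gp_i$ for every $g\in U$, so \eqref{hit} gives
\begin{equation}
Z>0\quad\Longrightarrow\quad E(K)\le C_0\eps. \label{pos}
\end{equation}

\begin{lemma}\label{lem:cov}
Let $Z,\tilde Z$ be defined by \eqref{Z} from densities $f_i,\tilde f_i$. Let $X_i=\tilde\xi_i-\xi_i$, where $\xi_i,\tilde\xi_i$ are independent with these densities. Suppose that for all $i\le m$, all arcs $I$ and all $r>0$,
\[
\big|\PP(X_i\in I)-|I|\big|\le\Delta,\qquad \PP(\|X_i\|\le r)\le r\,\omega(r),
\]
where $0<\Delta\le1$, $\omega$ is nonincreasing and $r\omega(r)$ is nondecreasing. Then, with $C$ independent of the densities, $\Delta$ and $\omega$,
\[
|\Cov(Z,\tilde Z)|\le C\Delta+C\int_0^\Delta r^{d-1}\omega(r)^m\,dr.
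\]
\end{lemma}

\begin{pf}
The density of $X_i$ is $h_i(y)=\int_\T f_i(t)\tilde f_i(t+y)\,dt$, which we regard as periodic on $\mathbb R$. Averaging first over $\eta$ and then over the independent bases gives
\begin{equation}
\Cov(Z,\tilde Z)=\iint_{U^2}\Big(\prod_{i=1}^mQ_i-1\Big)dg\,d\tilde g, \label{covint}
\end{equation}
where $Q_i=Q_i(g,\tilde g):=\EE h_i(Y_i)$. We discard the null set of pairs with some $r_i=0$. Lemma~\ref{lem:dens} implies
\begin{equation}
Q_i\le C\omega(r_i),\qquad |Q_i-1|\le C\Delta/r_i. \label{Q}
\end{equation}
For the first bound, note that $Q_i\le(C/r_i)\int_{-Cr_i}^{Cr_i}h_i$ and that this interval covers $\T$ a bounded number of times. For the second, integrate $\int(h_i-1)\phi$ by parts and use $|\int_0^y(h_i-1)|\le\Delta$.

Let $R=\max_{i\le m}r_i$. The map $z\mapsto gz-\tilde gz$ is complex affine, so its two coefficients are controlled by its values at any two distinct points. By Assumption~\ref{as:shape}, both $R$ and the angle between $g$ and $\tilde g$ are thus at most $C(r_i+r_j)$ whenever $i\ne j$. In particular,
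\begin{equation}
r_i\ge cR\quad\text{for all but at most one }i\le m. \label{one}
\end{equation}
For fixed $g$, use $\tilde gp_i$ as a coordinate for $\tilde g$, together with the rotation angle if $d=3$. Haar measure is a multiple of Lebesgue measure in these coordinates. On $\{R\le r\}$ the angle ranges over an arc of length at most $Cr$, and $\int_{|y|\le r}|y|^{-1}dy=2\pi r$. Hence
\begin{equation}
\iint_{R\le r}\frac{dg\,d\tilde g}{r_i}\le Cr^{d-1}. \label{haar}
\end{equation}

Consider a pair with $R>\Delta$, and number the indices so that $r_1$ is smallest. By \eqref{Q} and \eqref{one}, $Q_j\le C$ for $j\ge2$. Therefore
\[
\Big|\prod_iQ_i-1\Big|=\Big|\sum_i(Q_i-1)\prod_{j>i}Q_j\Big|\le C\Delta\sum_i\frac1{r_i}.
\]
By \eqref{haar} with $r=2\rho$, these pairs contribute at most $C\Delta$ to \eqref{covint}.

On $\{R\le\Delta\}$, the term $-1$ contributes at most $C\Delta^d$ in absolute value, again by \eqref{haar}. For the product, split this region into the shells $r/2<R\le r$ with $r=2^{-n}\Delta$, $n\ge0$. On a shell we have $\omega(r_i)\le(r/r_i)\omega(r)$. So \eqref{Q} and \eqref{one} give
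\[
\prod_iQ_i\le C\omega(r)^m\sum_i\frac r{r_i}.
\]
By \eqref{haar}, the integral over the shell is at most
\[
Cr^d\omega(r)^m\le C\int_{r/2}^rt^{d-1}\omega(t)^m\,dt.
\]
Summing over the shells completes the proof.
\end{pf}

We apply this at dyadic numbers of turns. Let $\eps_l\in(0,1/2]$ for $l\ge1$. Define $Z_l$ by \eqref{Z}, with $f_i$ the density of $k\theta_i+\tau$. Here $k$ is uniform on the integers in $(2^{l-1},2^l]$, and $\tau$ is independent of $k$ and uniform on $[-\eps_l,\eps_l]$.

\begin{lemma}\label{lem:dyadic}
Let $\theta_1,\dots,\theta_m\in\mathcal D(v)$ with $v\ge a$, and put $\nu=(v+1-a)/a$. For $j\le l$,
\begin{multline}
|\Cov(Z_j,Z_l)|\le C\Big(2^{-\frac l{2v}}+\big(2^l\eps_j^{\nu}\big)^{-\frac m{v+1}}\\
+\mathbf 1_{j=l}\,\big(2^l\eps_l^{1/a}\big)^{-m}\Big). \label{dyadic}
\end{multline}
\end{lemma}

\begin{pf}
Put $K=2^l$, $\eps=\max\{\eps_j,\eps_l\}$ and $r_\eps=\max\{r,\eps\}$. In Lemma~\ref{lem:cov} we have $X_i=n\theta_i+\tilde\tau-\tau$ with $n=\tilde k-k$, where the tildes refer to level $l$. Conditioning on everything except $\tilde k$, part 1) of Lemma~\ref{lem:count} allows $\Delta=\min\{1,CK^{-1/(2v)}\}$.

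The event $\|X_i\|\le r$ forces $\|n\theta_i\|\le3r_\eps$. Given $n$, its probability is at most $\min\{1,r/\eps\}$, since $\tilde\tau-\tau$ has density at most $1/(2\eps)$ on $\T$. Thus
\begin{equation}
\PP(\|X_i\|\le r)\le\frac r{r_\eps}\,\PP(\|n\theta_i\|\le3r_\eps). \label{smooth}
\end{equation}
We have $|n|\le K$, each value of $n$ has probability at most $2/K$, and $n=0$ is possible only if $j=l$. By part 2) of Lemma~\ref{lem:count}, we may take
\[
\omega(r)=C\Big(1+(Kr_\eps^v)^{-\frac1{v+1}}+\mathbf 1_{j=l}\,(Kr_\eps)^{-1}\Big),
\]
which has both required monotonicity properties.

Now $\int_0^\infty r^{d-1}r_\eps^{-\kappa}\,dr=C\eps^{d-\kappa}$ for $\kappa>d$. We use this with $\kappa=mv/(v+1)$, for which $\kappa-d=m\nu/(v+1)>0$, and with $\kappa=m$, for which $\kappa-d=m/a$. Since $\eps\ge\eps_j$, Lemma~\ref{lem:cov} yields \eqref{dyadic}.
\end{pf}

\subsection{Proofs of the Main Results}

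\begin{pf}[Proof of Theorem \ref{th:series}]
Since $\psi$ is monotone, $\Sigma_\psi$ converges if and only if $\sum_l2^{lm}\psi(2^l)^{m-d}$ does.

1) If $E(K)\le\psi(K)$ and $2^l\le K<2^{l+1}$, then $E(2^{l+1})\le\psi(2^l)$. For large $l$ and $b$ in a ball, Lemma~\ref{lem:first} with $n_i=2^{l+2}+1$ bounds the measure of this event by $C2^{lm}\psi(2^l)^{m-d}$. The Borel--Cantelli lemma gives the claim.

2) Put
\[
\eps_l=\min\{\psi(2^l)/C_0,\ 2^{-la}\},\qquad \lambda_l=\big(2^l\eps_l^{1/a}\big)^m.
\]
Then $\lambda_l=2^{lm}\eps_l^{m-d}\le1$ and $\sum_l\lambda_l=\infty$. Apply Lemma~\ref{lem:dyadic} with $v=a$ and $\nu=1/a$. The middle term of \eqref{dyadic} is
\[
\big(2^{(l-j)m}\lambda_j\big)^{-\frac1{a+1}}\le\lambda_j^{-1}\,2^{-\frac{(l-j)m}{a+1}},
\]
and the last term is $\mathbf 1_{j=l}\lambda_l^{-1}$. Hence, for $j\le l$,
\[
\lambda_j\lambda_l|\Cov(Z_j,Z_l)|\le C\Big(2^{-\frac l{2a}}+\lambda_l\,2^{-\frac{(l-j)m}{a+1}}\Big).
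\]
The sum $S_n=\sum_{l\le n}\lambda_lZ_l$ therefore has $\EE S_n=\sum_{l\le n}\lambda_l\to\infty$ and $\Var S_n\le C(1+\EE S_n)$. By Chebyshev's inequality, $\PP(S_n\le\frac12\EE S_n)\to0$. As $S_n$ is nondecreasing, $S_n\to\infty$ almost surely. Each $Z_l$ is finite, so infinitely many are positive. For those $l$, \eqref{pos} gives $E(2^l)\le\psi(2^l)$.

3) Let $\theta$ be the common phase. For a positive integer $k_0$ and $|k|\le K$, the point $k\theta$ is within $K\|k_0\theta\|/k_0$ of a multiple of $1/k_0$. So Lemma~\ref{lem:first} gives
\begin{multline}
K\|k_0\theta\|/k_0\le\eps\le1\quad\Longrightarrow\\
\operatorname{Leb}\{b\in B:E(K)\le\eps\}\le Ck_0^m\eps^{m-d}. \label{cluster}
\end{multline}
Since $\theta\notin\mathcal D(a)$, there are integers $k_1<k_2<\cdots$ with $\|k_n\theta\|\le4^{-n}k_n^{-a}$. (For rational $\theta$, take multiples of its denominator.) Put $K_n=2^nk_n$ and $\eps_n=2^{-n}k_n^{-a}$. Then \eqref{cluster} applies with the summable bound $C2^{-n(m-d)}$. For almost every installation, $E(K_n)>\eps_n$ for all large $n$.

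Let $K_0=0$ and $\psi(K)=\eps_n$ for $K_{n-1}<K\le K_n$. Since $E$ is nonincreasing, $\Omega_\psi$ is null. On the other hand, $K_n\ge2K_{n-1}$, so the $n$th block contributes at least $cK_n^m\eps_n^{m-d}=c2^{nd}$ to $\Sigma_\psi$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{th:exp}]
Let $0<\delta<1$. The limits in $\delta$ and $v$ below are taken along sequences, so only countably many null sets arise.

\emph{The last inequality.} Part 1) of Theorem~\ref{th:series} with $\psi(K)=K^{-a-\delta}$ shows that, almost everywhere, $E(K)>K^{-a-\delta}$ for all large $K$. So the upper limit is at most $a$. By monotonicity, $E(K)>0$ for every $K$.

\emph{The first inequality.} If $w=\infty$, it holds because $E$ is bounded. Otherwise let $v>w$, so that all phases lie in $\mathcal D(v)$ and $\nu=(v+1-a)/a>1/a$. Take $\eps_l=2^{-l(1-\delta)/\nu}$ for large $l$. Then
\[
2^l\eps_l^{1/a}\ge2^l\eps_l^\nu=2^{\delta l},
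\]
and \eqref{dyadic} gives $\sum_l\Var Z_l<\infty$. Almost surely, $Z_l>0$ and hence $E(2^l)\le C_0\eps_l$ for all large $l$. By monotonicity the lower limit is at least $(1-\delta)/\nu$. Let $\delta\to0$ and $v\to w$.

From now on, all phases equal one irrational number $\theta$.

\emph{Equality in the last inequality.} By Dirichlet's theorem there are reduced fractions with denominators $k_n\ge2^n$ within $k_n^{-2}$ of $\theta$. The points $k\theta$, $1\le k\le k_n$, are then within $1/k_n$ of the $k_n$ distinct multiples of $1/k_n$ in $\T$, one point for each multiple. For $k$ uniform on this range and any arc $I$, it follows that $|\PP(k\theta\in I)-|I||\le C/k_n$.

For large $n$, put $\eps=k_n^{-a(1-\delta)}$ and define $Z$ from the density of $k\theta+\tau$, with $\tau$ uniform on $[-\eps,\eps]$. The argument for \eqref{smooth} shows that Lemma~\ref{lem:cov} applies to $\tilde Z=Z$ with $\Delta=C/k_n$ and $\omega(r)=C(1+(k_nr_\eps)^{-1})$. Hence
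\[
\Var Z\le C\big(k_n^{-1}+(k_n\eps^{1/a})^{-m}\big)=C\big(k_n^{-1}+k_n^{-\delta m}\big).
\]
This is summable in $n$. Almost surely, $E(k_n)\le C_0k_n^{-a(1-\delta)}$ for all large $n$, and the upper limit equals $a$.

\emph{Equality in the first inequality.} If $w=a$, this follows from \eqref{exp}. Otherwise let $a<v<w$. There are integers $k_n\ge2^n$ with $\|k_n\theta\|\le k_n^{-v}$. Put
\[
\eps_n=k_n^{-a-\delta},\qquad K_n=\big\lfloor k_n^{\,v+1-a-\delta}\big\rfloor.
\]
Then \eqref{cluster} applies with the summable bound $Ck_n^{-\delta(m-d)}$. Almost everywhere, $E(K_n)>\eps_n$ for all large $n$. So the lower limit is at most $(a+\delta)/(v+1-a-\delta)$. Let $\delta\to0$ and $v\to w$.
\end{pf}

\begin{pf}[Proof of Corollary \ref{cor:time}]
Let $K(\eps)$ be the least $K$ with $E(K)\le\eps$. By Theorem~\ref{th:exp}, $K(\eps)=\eps^{-1/a+o(1)}$ almost everywhere. In the coordinate $\ell_i=\int_0^{q_{i,2}}\sqrt{\mu_i(s)}\,ds$, equation \eqref{red} reads $\ddot\ell_i=u_{i,2}/\sqrt{\mu_i}$, and $\mu_i$ lies between two positive constants.

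Bounded torques thus give $|q_{i,2}(t)|\le\pi+Ct^2$, so $K(\eps)\le1+CT(\eps)^2$. Conversely, every acceleration with $|\ddot\ell_i|\le c$ is available. Constant acceleration followed by constant deceleration brings the elbow to rest at any angle within $K$ turns in time $C(1+\sqrt K)$. A fully-actuated manipulator reaches any point of its workspace in bounded time: it follows a joint path of bounded length slowly, and the torques in \eqref{dyn} scale with the inverse square of the duration. Each manipulator then stays at rest under zero torque. Hence $T(\eps)\le C(1+\sqrt{K(\eps)})$, and $T(\eps)=\eps^{-1/(2a)+o(1)}$.
\end{pf}

\begin{remark}
The gain over the exponent $1$ comes from the joint choice of the pose. For a point $z$ fixed in advance, the proof of Lemma~\ref{lem:first} shows that the bases $b_i$ with $\dist(z,\mathcal W_i(K))\le\eps$ have area at most $CK\eps$. By the Borel--Cantelli lemma along $K=2^l$, this distance is at least $K^{-1-o(1)}$ for almost every installation.
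\end{remark}

\begin{remark}\label{rem:base}
``Almost every base placement'' cannot be replaced by ``every admissible base placement''. Take $d=3$ and $N=m$ identical manipulators with all $b_i=0$, which is admissible for an open set of shapes. If manipulator $i$ has made $k_i$ turns, rotate the whole configuration about the origin by $2\pi k_m\theta$. This preserves the error and replaces $k_i$ by $k_i-k_m$. Now repeat the proof of Lemma~\ref{lem:first} with the shape $p$ as the variable, with $n_m=1$ and $n_i=4K+1$ for $i<m$. The bound becomes $CK^{m-1}\eps^{m-3}$. For almost every shape and posture, the upper limit in \eqref{exp} is then at most $(m-1)/(m-3)<a$, whatever the phase.
\end{remark}

\section{Example and Implementation}
\label{sec:ex}

The manipulators simulated in \cite{peng} have links of length $1.5$\,m and
\[
(\alpha_{i,1},\alpha_{i,2},\alpha_{i,3})=(3.15,\ 0.75,\ 1.125)\ \mathrm{kg\,m^2}.
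\]
By \eqref{theta}, their phase is
\[
\theta=\frac12-\frac8{\sqrt{451}}\approx0.1233,
\]
or about $44.4^\circ$ per elbow turn. This is a quadratic irrational, so $\theta\in\mathcal D(1)\subset\mathcal D(a)$ for every $m>d$. Table~\ref{tab} lists the resulting rates.

\begin{table}[t]
\caption{Rates for the manipulators of \cite{peng}, for almost every installation and up to $o(1)$ in the exponents.}
\label{tab}\centering
\begin{tabular}{lcccc}
\toprule
Formation & $m$ & Error $E(K)$ & Turns $K(\eps)$ & Time $T(\eps)$\\
\midrule
Distance-based & 4 & $K^{-4}$ & $\eps^{-1/4}$ & $\eps^{-1/8}$\\
Distance-based & 5 & $K^{-5/2}$ & $\eps^{-2/5}$ & $\eps^{-1/5}$\\
Distance-based & 6 & $K^{-2}$ & $\eps^{-1/2}$ & $\eps^{-1/4}$\\
Displacement-based & 3 & $K^{-3}$ & $\eps^{-1/3}$ & $\eps^{-1/6}$\\
Displacement-based & 4 & $K^{-2}$ & $\eps^{-1/2}$ & $\eps^{-1/4}$\\
\bottomrule
\end{tabular}
\end{table}

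In \cite{peng}, the shape is a square of side $0.4$\,m and the bases are the corners of a $5\,\mathrm m\times3\,\mathrm m$ rectangle. This placement is admissible, since the vertices of the centered, axis-parallel square are at distance $\sqrt{6.98}<3$\,m from their bases. Let all four manipulators be PA. For almost every nearby placement and initial posture, the square is not reachable. Yet Theorem~\ref{th:series} gives
\[
E(K)\le\frac1{K^4\log K}\quad\text{for infinitely many }K,
\]
while for each $\delta>0$,
\[
E(K)>\frac1{K^4(\log K)^{1+\delta}}\quad\text{for all large }K.
\]

The optimal exponent for the number of turns can be attained by exchanging messages over any connected graph. Suppose that the agents share a coordinate frame and the finite list of poses from the proof of Lemma~\ref{lem:first}, at resolution $\eps/2$. Agent $i$ knows its own parameters, $p_i$, $b_i$ and $q_i(0)$. Starting with $K=1$, the agents proceed as follows.
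\begin{enumerate}
\item Agent $i$ marks the listed poses $g$ with $\dist(gp_i,\mathcal W_i(K))\le\eps$.
\item For $N-1$ rounds, each agent intersects its marked set with those of its neighbors. All agents then hold the same set.
\item If this set is empty, they double $K$ and repeat. Otherwise they select its first pose $g$, and each PA agent picks an elbow angle $s_i^*$, within $K$ turns, that puts $x_i$ within $\eps$ of $gp_i$.
\end{enumerate}
The common set is nonempty once $E(K)\le\eps/2$, so the search stops with $K\le\max\{1,2K(\eps/2)\}$. Each PA agent may then apply
\[
u_{i,2}=-k_P(q_{i,2}-s_i^*)-k_D\dot q_{i,2},\qquad k_P,k_D>0.
\]
By \eqref{red}, the proper function $\frac12\mu_i\dot q_{i,2}^2+\frac12k_P(q_{i,2}-s_i^*)^2$ has derivative $-k_D\dot q_{i,2}^2$. LaSalle's principle gives convergence to rest at $s_i^*$. The fully-actuated agents use the same law at both joints. Unlike the static law of \cite{peng}, this scheme needs communication and a common frame.

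\section{Conclusion}
\label{sec:con}

We determined how elbow turns compensate for missing shoulder motors when the PA manipulators outnumber the $d$ degrees of freedom of the formation. For phases in $\mathcal D(m/(m-d))$ and almost every installation, the least error after $K$ turns is $K^{-m/(m-d)+o(1)}$ and obeys an exact series test. For equal phases, this condition is also necessary for the test. The results rely on a frictionless shoulder and a start from rest. They do not certify an individual base placement. Remark~\ref{rem:base} shows that exceptional placements exist, and their classification remains open.

\end{document}
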